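# A short proof of the limit of the reweighting step in robust clusterwise regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust fit of several regression lines often ends with a reweighting step, which assigns each unit to its nearest line, flags the units with large residuals and refits the rest. Orujov (2026) gave the almost sure limits of the scales, the flagged fraction and the coefficients when the step starts from the true lines, and bounded their distance from the ideal values. We prove this result in about a page, from the strong law of large numbers and three elementary facts. No uniform law of large numbers is used. Uniqueness of the population medians is proved, not assumed, and the contamination needs neither a density nor moments. The bounds have explicit constants. The limits exist as soon as the contamination lies beyond the cut-off and is a minority on every line, provided that the population least-squares fits are defined.

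## 1 Introduction

Clusterwise linear regression describes data drawn from $K$ regression lines, with no record of which unit came from which (Quandt 1972; Späth 1979). A clean unit $u=(x,y)$, where $x\in\mathbb R^d$ includes an intercept, satisfies

$$
y=x^\top\theta^0_z+\sigma_z e,\qquad z\in\{1,\dots,K\}. \tag{1}
$$

The hidden label $z$ equals $k$ with probability $\pi_k>0$, the scales $\sigma_k$ are positive, and $e\sim\mathcal N(0,1)$ is independent of $(x,z)$. The law of $x$ may differ between groups.

When outliers are present, the lines are commonly fitted by trimming (García-Escudero et al. 2010). Units trimmed needlessly can then be brought back by reweighting. This device comes from robust regression (Rousseeuw and Leroy 1987; Gervini and Yohai 2002), and Dotto et al. (2018) developed it for clustering. The large-sample theory of such methods usually relies on empirical processes, because the retained set depends on estimated parameters. García-Escudero et al. (2008) use Glivenko–Cantelli classes for trimmed clustering. Johansen and Nielsen (2016) use weighted and marked empirical processes for the fraction of units wrongly flagged in a single regression.

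Orujov (2026) ends his flagging procedure with a reweighting step that has one median-based scale per line. His Proposition 2, the one result of that paper whose precise form is called a theorem, describes the step applied at the true parameter. The scales converge to values near the $\sigma_k$. The flagged fraction converges to the contamination plus, approximately, a Gaussian tail. The coefficients converge to values whose bias is at most of the order of the overlap between the groups.

We give a short proof of that result. It rests on three facts.

(i) A unit moved towards its nearest line keeps that line. The clean residuals on a line therefore have no gaps, which makes the median unique and the limiting design matrix invertible (Section 4.1).

(ii) A sum of non-negative terms over the retained units increases with the cut-off. The random cut-off can therefore be enclosed between two fixed ones (Section 4.2).

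(iii) The nearest-line residual of a correctly assigned unit is its true error. Every bound in the result is an instance of this (Section 4.3).

The tools are classical. The second is the monotonicity argument behind the Glivenko–Cantelli theorem (van der Vaart 1998, Chapter 19), needed here at one point only. The third is the coupling inequality (Lindvall 1992). We treat the sample median as in Serfling (1980, Section 2.3), and the enclosure of a contaminated median between two quantiles is as in Huber (1964).

The comparison with the earlier proof has a limit. Orujov (2026) states Proposition 2 informally, under unspecified regularity conditions. The precise version and its proof, the only earlier proof we know of, are Theorem S2 of a Supplement that was not available to us. We therefore cannot compare the two proofs, or their constants, line by line. They may share steps, and the form of his bounds suggests that they share (iii). What we prove is every assertion of Proposition 2, under three explicit conditions. Section 5 shows that each condition is either already assumed there or needed for the assertions.

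## 2 The reweighting step

*Data.* The units $u_1,u_2,\dots$ are independent with law $P=(1-\varepsilon)P_0+\varepsilon C$, where $0\le\varepsilon<1$, $P_0$ is the law (1) and $C$ is the contamination. A contaminated unit has label $z=0$. We write $\mathbb E$ and $\mathbb E_0$ for expectations under $P$ and $P_0$, and put

$$
r_k=y-x^\top\theta_k^0,\qquad h=\arg\min_k|r_k|,\qquad r=r_h ,
$$

with ties going to the smallest index. A unit is *on line $k$* if $h=k$.

*The step.* Fix a cut-off $c>0$ and let $q=\Phi^{-1}(3/4)$, so that $1/q\approx1.4826$. Applied at $\theta^0$ to $u_1,\dots,u_n$, the step computes three things.

1. The scale $\hat s_k$ is $1/q$ times a median of $|r|$ over the units on line $k$.
2. A unit is flagged if $|r|>c\hat s_h$, and $\hat\alpha$ is the fraction flagged.
3. The vector $\hat\theta_k$ is the least-squares fit to the unflagged units on line $k$.

Conventions for a line with few units, or with a singular design, play no part, since under the conditions below these cases occur for only finitely many $n$.

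*Population quantities.* Let $p_k=P(h=k)$ and $F_k(t)=P(|r|\le t\mid h=k)$, and define

$$
m_k=\inf\{t:F_k(t)\ge\tfrac12\},\qquad s_k=m_k/q,\qquad R_k=\{h=k,\ |r|\le cs_k\},
$$

$$
\kappa=P_0(|r|>cs_h),\qquad M_k=\mathbb E_0[xx^\top 1_{R_k}].
$$

Thus $R_k$ is the region retained on line $k$, and $\kappa$ is the fraction of clean units flagged.

*Overlap.* Let $\eta=P_0(h\ne z)$ be the probability that a clean unit is put on a line other than its own. A lost tie counts in $\eta$. Ties have probability zero unless two lines meet above a set of covariates of positive probability. Let $D_k$ be the symmetric difference of $\{h=k\}$ and $\{z=k\}$. Since $D_k\subseteq\{h\neq z\}$,

$$
\nu_k:=\frac{P(D_k)}{p_k}\le\frac{\varepsilon+(1-\varepsilon)\eta}{p_k}.
$$

## 3 Theoretical results

We use the following conditions.

**(A1)** The contamination is a minority on each line: $P(z=0,\ h=k)<p_k/2$ for every $k$.

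**(A2)** The contamination lies beyond the cut-off: $P(z=0,\ |r|<c's_h)=0$ for some $c'>c$.

**(A3)** $\mathbb E_0\|x\|^2<\infty$, and $\mathbb E_0[xx^\top1\{h=k\}]$ is non-singular for every $k$.

Condition (A1) holds whenever every $\nu_k<\frac12$, because $\{z=0,\ h=k\}\subseteq D_k$.

**Proposition 1** (Proposition 2 of Orujov 2026, in explicit form). *The following hold for every $k$, with all limits almost sure as $n\to\infty$.*

*(i) Under (A1), $\hat s_k\to s_k>0$ and*

$$
\bigl|\Phi(qs_k/\sigma_k)-\tfrac34\bigr|\le\nu_k/2. \tag{2}
$$

*Hence $s_k/\sigma_k$ lies between the two numbers $\Phi^{-1}(\frac34\pm\frac{\nu_k}2)/q$ if $\nu_k<\frac12$, and $|s_k/\sigma_k-1|\le4\nu_k$ if $\nu_k\le\frac14$.*

*(ii) Under (A1) and (A2), all contaminated units are flagged for all large $n$, $\hat\alpha\to\varepsilon+(1-\varepsilon)\kappa$, and*

$$
\Bigl|\kappa-\sum_j\pi_j\,2\Phi(-cs_j/\sigma_j)\Bigr|\le\eta. \tag{3}
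$$

*(iii) Under (A1) to (A3), $M_k$ is non-singular and*

$$
\hat\theta_k\to\theta_k^*:=\theta_k^0+M_k^{-1}\,\mathbb E_0[xr1_{R_k}].
$$

*This limit depends on $(\varepsilon,C)$ only through $s_k$, and*

$$
\|\theta_k^*-\theta_k^0\|\le\frac{cs_k\,\mathbb E_0[\|x\|1\{h\ne z\}]}{\lambda_{\min}(M_k)}. \tag{4}
$$

*If $\|x\|\le B$ under $P_0$, the numerator is at most $cs_kB\eta$, and*

$$
\lambda_{\min}(M_k)\ge\pi_k\lambda_k\{2\Phi(cs_k/\sigma_k)-1\}-B^2\eta, \tag{5}
$$

*where $\lambda_k$ is the smallest eigenvalue of $\mathbb E_0[xx^\top\mid z=k]$.*

*(iv) If $\eta=\varepsilon=0$, then $s_k=\sigma_k$ and $\hat\alpha\to2\Phi(-c)$, and under (A3) $\theta_k^*=\theta_k^0$.*

For bounded covariates, (4) is the bound $O(\eta)$ on the bias. Inequality (5) shows that its constant does not degenerate as $\eta\to0$. Indeed, if $\nu_k\le\bar\nu<\frac12$, then (2) confines $s_k/\sigma_k$ to a compact subinterval of $(0,\infty)$. For $\lambda_k>0$ and small $\eta$, the constant then depends only on $c$, $\bar\nu$, $B$, $\sigma_k$, $\pi_k$ and $\lambda_k$.

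Gaussian groups always overlap a little, so $\eta>0$ when $K\ge2$. For several groups, (iv) is thus an ideal case, and (2) to (5) measure the distance from it.

## 4 Proof

Fix $k$. Under $P_0$ the conditional law of $y$ given $x$ is a mixture of normal laws, so it has a density that is positive everywhere. In particular $|r|$ has no atoms under $P_0$.

### 4.1 The residuals on a line have no gaps

Fix $x$ and move $y$ towards $x^\top\theta_k^0$ by a distance $\delta\le|r_k|$. Then $|r_k|$ falls by $\delta$ and every other $|r_j|$ falls by at most $\delta$, so a unit on line $k$ stays on it. The values of $r_k$ that give $h=k$ therefore form an interval, which contains $0$ unless it is empty. Since the conditional density is positive, for $0\le a<b$,

$$
P_0(h=k,\ |r|>a\mid x)>0\quad\Longrightarrow\quad P_0(h=k,\ a<|r|<b\mid x)>0. \tag{6}
$$

*The median.* Condition (A1) gives $F_k(0)<\frac12$, so $m_k>0$. Moreover,

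$$
F_k(a)<\tfrac12<F_k(b)\qquad\text{whenever }a<m_k<b. \tag{7}
$$

The first inequality follows from the definition of $m_k$. If the second failed, then $F_k(m_k)=F_k(b)=\frac12$, and line $k$ would have no mass with $m_k<|r|<b$. By (6) it would have no clean mass with $|r|>m_k$. The half of its mass that lies beyond $m_k$ would then be contamination, contrary to (A1).

*The design matrix.* Suppose that $v^\top M_kv=0$. Conditioning on $x$ and using (6) with $a=0$ and $b=cs_k$ gives $\mathbb E_0[(v^\top x)^21\{h=k\}]=0$. Under (A3) this forces $v=0$, so $M_k$ is non-singular.

### 4.2 The limits

Take rationals $a<m_k<b$. By the strong law, the empirical version of $F_k$ satisfies (7) for all large $n$, and every sample median then lies in $[a,b]$. Hence $\hat s_k\to s_k$. In particular $c\hat s_k<c's_k$ eventually, and under (A2) every contaminated unit on line $k$ is then flagged.

For a function $g$ with $\mathbb E_0|g|<\infty$, put

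$$
H_n(g,t)=\frac1n\sum_{i\le n}g(u_i)\,1\{h(u_i)=k,\ |r(u_i)|\le t\}.
$$

Suppose first that $g\ge0$, and take rationals $a<cs_k<b<c's_k$. For all large $n$,

$$
H_n(g,a)\le H_n(g,c\hat s_k)\le H_n(g,b).
$$

By the strong law and (A2), the outer terms converge to $(1-\varepsilon)\mathbb E_0[g1\{h=k,\ |r|\le t\}]$ at $t=a$ and $t=b$. This expression is continuous in $t$, because $|r|$ has no atoms under $P_0$. Letting $a$ and $b$ tend to $cs_k$ gives

$$
H_n(g,c\hat s_k)\to(1-\varepsilon)\,\mathbb E_0[g1_{R_k}]. \tag{8}
$$

Taking positive and negative parts extends (8) to signed $g$, and then entry by entry to vectors and matrices.

With $g=1$, summing (8) over $k$ gives $1-\hat\alpha\to(1-\varepsilon)(1-\kappa)$, which is the limit in (ii). Under (A3) we may also take $g=xx^\top$ and $g=xr$, since $|r|\le\sigma_z|e|$ under $P_0$. As $M_k$ is non-singular, the normal equations give, for large $n$,

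$$
\hat\theta_k-\theta_k^0=H_n(xx^\top,c\hat s_k)^{-1}H_n(xr,c\hat s_k)\to M_k^{-1}\,\mathbb E_0[xr1_{R_k}].
$$

This is the limit in (iii). It involves $(\varepsilon,C)$ only through the number $s_k$ in the definition of $R_k$.

### 4.3 The bounds

The indicators of $\{h=k\}$ and $\{z=k\}$ agree outside $D_k$. So for any integrable scalar or vector $g$,

$$
\bigl\|\mathbb E[g1\{h=k\}]-\mathbb E[g1\{z=k\}]\bigr\|\le\mathbb E[\|g\|1_{D_k}], \tag{9}
$$

and the same holds with $\mathbb E_0$. On $\{h=k\}$ we have $r_k=r$, and on $\{z=k\}$ we have $r_k=\sigma_ke$.

*The scale.* For $t\ge0$ let $G(t)=2\Phi(t/\sigma_k)-1$ and $g=1\{|r_k|\le t\}-G(t)$. Then $|g|\le1$ and $\mathbb E[g1\{z=k\}]=0$, so (9) gives $|F_k(t)-G(t)|\le\nu_k$. Since $F_k(m_k-)\le\frac12\le F_k(m_k)$ and $G$ is continuous, $|G(m_k)-\frac12|\le\nu_k$. This is (2). The bound $4\nu_k$ follows by the mean value theorem, because $\Phi'>0.2$ on $[0,\Phi^{-1}(7/8)]$ and $q>0.67$.

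*The flagged fraction.* For a clean unit, the events $\{|r_h|>cs_h\}$ and $\{|r_z|>cs_z\}$ agree when $h=z$. Their probabilities under $P_0$ are $\kappa$ and $\sum_j\pi_j2\Phi(-cs_j/\sigma_j)$. This proves (3).

*The coefficients.* Apply (9) under $P_0$ to $g=xr_k1\{|r_k|\le cs_k\}$. Its integral over $\{z=k\}$ is zero, because $e$ is symmetric and independent of $(x,z)$. Hence

$$
\|\mathbb E_0[xr1_{R_k}]\|\le cs_k\,\mathbb E_0[\|x\|1\{h\ne z\}],
$$

which gives (4). For a unit vector $v$, apply (9) under $P_0$ to $g=(v^\top x)^21\{|r_k|\le cs_k\}\le B^2$. Its integral over $\{h=k\}$ is $v^\top M_kv$, and its integral over $\{z=k\}$ is at least $\pi_k\lambda_kG(cs_k)$. This gives (5).

Finally, if $\eta=\varepsilon=0$, then (A1) and (A2) hold and $\nu_k=0$. Part (iv) follows from (2), (3) and (4). ∎

## 5 The three conditions

This section is not used in the proof. It relates (A1) to (A3) to the statement of Orujov (2026).

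*The minority condition.* Theorem S2 assumes $\nu_k<\frac12$, according to the main text of that paper. Condition (A1) is weaker, since it does not restrict the overlap. For example, take two parallel lines two noise scales apart, with equal scales, proportions $0.9$ and $0.1$, and $\varepsilon=0$. Then (A1) holds, although $\nu_2\approx0.70$.

It cannot be weakened further for the usual cut-offs. Suppose that $c\ge q$, that $p_k$ and $s_k$ are positive, and that (A2) holds. Then $m_k<c's_k$. If (A1) fails on line $k$, at least half of the mass of that line has $|r|\ge c's_k$. At least half also has $|r|\le m_k$, so both shares equal one half. The difference of the two sample counts is then a symmetric random walk, which takes each sign infinitely often. Hence $\hat s_k$ does not converge.

*The separation.* Proposition 2 of Orujov (2026) places the contamination more than $c'>c$ scales from the nearest line. If the scales are the $s_k$, this gives (A2). If they are the $\sigma_k$, it gives (A2), with constant $\min_kc'\sigma_k/s_k$, provided that $cs_k<c'\sigma_k$ for every $k$. By (2), which does not use (A2), this is so whenever $\nu_k<\frac12$ and

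$$
c\,\Phi^{-1}\bigl(\tfrac34+\tfrac{\nu_k}2\bigr)<c'q,
$$

and hence for all small $\nu_k$. In the boundary case $cs_k=c'\sigma_k$, the function $t\mapsto\mathbb E[g1\{h=k,\ |r|\le t\}]$ is still continuous at $cs_k$, with the same value, if it is finite nearby. The argument for (8) then gives the same limit for $\hat\alpha$, and also for $\hat\theta_k$ if $\mathbb E\|x\|^2<\infty$.

Under the second reading some such proviso is needed, because contamination inflates the scale. Take $K=d=1$, $\theta^0_1=0$, $\sigma_1=1$, $c=2.5$, $c'=2.9$ and $\varepsilon=0.2$, and let $C$ be the point mass at $y=3$. Then $\nu_1=0.2$, but $cs_1=2.5\,\Phi^{-1}(13/16)/q\approx3.29$. Eventually no outlier is flagged, and the limit of $\hat\alpha$ is below $0.001$.

*The design.* Condition (A3) says exactly that the matrices $M_k$ are finite and non-singular, so that the population normal equations determine a fit. One direction is in Section 4.1. For the other, $|r|\le\sigma_z|e|$ shows that, given $x$, a clean unit is retained with probability at least

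$$
2\Phi\bigl(c\min_js_j/\max_j\sigma_j\bigr)-1>0.
$$

Finiteness of all the $M_k$ therefore forces $\mathbb E_0\|x\|^2<\infty$. Also $\mathbb E_0[xx^\top1\{h=k\}]-M_k$ is positive semidefinite, so the first matrix is non-singular if $M_k$ is.

If the values $x^\top\theta^0_1,\dots,x^\top\theta^0_K$ are almost surely distinct under $P_0$, then $P_0(h=k\mid x)>0$ almost surely. In that case (A3) only asks that $\mathbb E_0[xx^\top]$ be finite and non-singular.

## 6 Discussion

At a fixed input the labels do not depend on the rest of the sample, and the only estimated quantity in the retained set of a line is one scalar cut-off. This is why the ordinary strong law suffices. The non-degeneracy needed to pass to the limit comes from the nearest-line rule itself, through (6). The size of each error comes from the misassigned units, through (9).

Orujov (2026) lists four matters that his result leaves open. Proposition 1 settles the existence of the limits in the first, the case $\nu_k\ge\frac12$, whenever (A1) to (A3) hold, although (2) then says nothing about the size of the scale. We do not treat the other three: an input estimated from the data, iteration of the step, and the fraction flagged at the refitted lines. Nor do we treat his covariate screen, or his two other propositions, on the sequential draw and on the recovery step.
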